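# GIBBSTRON: Logarithmic Regret for Regularized Bandits and Reinforcement Learning with Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax policy with inverse temperature $\alpha$ minimizes expected loss plus $1/\alpha$ times a relative entropy. We give an efficient algorithm with logarithmic regret for this objective when the losses are chosen by an oblivious adversary and only bandit feedback is available. For $d$-dimensional linear contextual bandits with an unknown context distribution, the regret is $O(\alpha d\log T)$, which we show is optimal. For linear Markov decision processes with horizon $H$ and unknown transitions, it is $O(\alpha dH^9\log T)$. With no regularization and $k$ actions, the same algorithm has regret $O(H^4\sqrt{dT\log k})$, where the best polynomial-time rate known to us was $T^{3/4}$. We also show that an exponential constant, like the one in the NEWTRON bound of [HK11], is unavoidable if the contexts are adversarial too. The algorithm rests on ordinary least squares and needs no simulator.

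## 1 Introduction

Against an adversary, a learner who sees only the loss of its own action usually has regret at least $\sqrt T$. Strong convexity of the losses does not change this [Sha13]. Hazan and Kale [HK11] found an exception in bandit multiclass prediction. Their NEWTRON algorithm samples a label from a softmax with inverse temperature $\alpha$, and its regret in the matching log-loss is $O(\log T)$. The hidden constant is exponential in $\alpha$, and they asked for a better one. Later algorithms have $\tilde O(\sqrt T)$ guarantees with polynomial constants [BOZ17, FKL+18, AKZ22], but the logarithmic bound of [FKL+18] still carries the exponential factor.

We ask how far this exception extends. The log-loss is tied to problems with a single correct label, whereas the softmax has a meaning for any losses: it minimizes expected loss plus $1/\alpha$ times the relative entropy to a reference policy. This KL-regularized objective is now standard in reinforcement learning and in the fine-tuning of language models. Logarithmic regret is known for it when the losses are stochastic. The bound of [ZYX+25] specializes to $\alpha d^2\,\mathrm{polylog}(T)$ for linear contextual bandits. For $k$-armed bandits, [JZZ+26] prove $\tilde O(\alpha k\log^2T)$ and $\Omega(\alpha k\log T)$. These algorithms build confidence sets around a fixed loss function, and we know of no logarithmic bound for linear contextual bandits or reinforcement learning with adversarial losses.

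We prove such a bound, with a constant linear in $\alpha$. It holds for linear contextual bandits, and more generally for linear Markov decision processes (MDPs) with unknown transitions. For contextual bandits it is $O(\alpha d\log T)$, which cannot be improved even for stochastic losses. Our objective differs from the log-loss of [HK11], and our contexts are random. The second difference is necessary: with adversarial contexts, any logarithmic bound for our objective has an exponential constant.

Because the dependence on $\alpha$ is linear, the result also applies without regularization. For adversarial linear MDPs, $\sqrt T$ regret was known with full information [SCKM24], with a simulator [DLWZ23], or with an inefficient algorithm [LWZ24]. The last of these papers left open whether it can be attained in polynomial time from bandit feedback alone. We show that it can. The table lists the best earlier polynomial-time bounds we know that use no simulator, with their logarithmic factors suppressed.

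| Setting, with bandit feedback | Earlier bound | This paper |
|---|---|---|
| Regularized linear contextual bandits | $\alpha d^2$, stochastic losses only [ZYX+25] | $\alpha d\log T$, adversarial losses |
| Adversarial linear contextual bandits [NO20] | $\min\{d^2\sqrt T,\sqrt{d^3T\log k}\}$ [LWZ23, EMOW25] | $\sqrt{dT\log k}$ |
| Adversarial linear MDPs | $\mathrm{poly}(d,H)\,T^{3/4}$ [LWZ24] | $H^4\sqrt{dT\log k}$ |
| Adversarial MDPs with $S$ states | $\mathrm{poly}(H)\,S\sqrt{kT}$ [JJL+20] | $H^4\sqrt{SkT\log k}$ |

In the last row, a $\sqrt S$ dependence was known with full information [TCS25].

The algorithm, which we call GIBBSTRON, is based on two observations. First, least squares on i.i.d. features estimates the average of adversarial losses without bias, so no population covariance matrix is needed. Second, against an oblivious adversary the learner needs to match a full-information algorithm only on average. Estimation noise then enters the regret through its square.

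Several components come from earlier work. These are least-squares value iteration [JYWJ20], mirror descent with a conditional relative entropy [NJG17], the $1/t$ step size [HAK07], bonuses quadratic in the confidence width [LWL21, LWZ23], and rejection sampling towards a frozen policy [SZ23]. That KL-regularized updates average out estimation errors was observed in [AGK12, VKS+20].

## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$ and use natural logarithms. The pseudo-inverse of a matrix $\Lambda$ is $\Lambda^+$, and $\mathrm{clip}_B(v)=\max\{-B,\min\{v,B\}\}$. We set $1/\infty=0$. For probability measures, Pinsker's inequality reads $\mathrm{KL}(\mathbf p\|\mathbf q)\ge\frac12\|\mathbf p-\mathbf q\|_1^2$. All functions are assumed measurable.

### 2.2 Problem setup

There is a state space $\mathcal X$, an action set $[k]$ with $k\ge2$, a horizon $H$, and a known feature map $\phi:\mathcal X\times[k]\to\mathbb R^d$. A policy $\pi$ consists of distributions $\pi_h(\cdot|x)$ on $[k]$, for $h\in[H]$ and $x\in\mathcal X$. It generates a trajectory as follows: $x_1$ is drawn from a fixed distribution, $a_h\sim\pi_h(\cdot|x_h)$, and $x_{h+1}\sim P_h(\cdot|x_h,a_h)$. The initial distribution and the kernels $P_h$ are unknown. The state $x_{H+1}$ is a dummy.

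Write $(P_hV)(x,a)=\int V(x')\,P_h(dx'|x,a)$. We assume that the MDP is *linear*: for every bounded $V$ and every $h<H$, the function $P_hV$ is a linear function of $\phi$. No norm bounds are required.

Before play begins, the adversary fixes losses
$$\ell_{t,h}(x,a)=\phi(x,a)\cdot\theta_{t,h}\in[0,1],\qquad t\in[T],\ h\in[H].$$
In round $t$ the learner picks a policy $\pi_t$ and generates one trajectory. It observes this trajectory and values $y_1,\dots,y_H\in[0,1]$. Each $y_h$ has mean $\ell_{t,h}(x_h,a_h)$ and is drawn independently from a law determined by $(t,h,x_h,a_h)$. Noiseless feedback is a special case. For $H=1$ this is the adversarial linear contextual bandit problem, with context $x_1$.

Let $\mathbf p_\pi$ be the law of the trajectory under $\pi$, and $\mathbb E_\pi$ the corresponding expectation. For a cost $c=(c_h(x,a))_{h\in[H]}$ and policies $\pi,\pi'$, put
$$c(\pi)=\mathbb E_\pi\sum_hc_h(x_h,a_h),$$
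$$\mathrm{KL}(\pi\|\pi')=\mathrm{KL}(\mathbf p_\pi\|\mathbf p_{\pi'})=\mathbb E_\pi\sum_h\mathrm{KL}\big(\pi_h(\cdot|x_h)\,\|\,\pi'_h(\cdot|x_h)\big).$$

Fix a known reference policy $\rho$ with positive entries, and $\alpha\in(0,\infty]$. The loss of a policy in round $t$ and the regret are
$$J_t(\pi)=\ell_t(\pi)+\frac1\alpha\mathrm{KL}(\pi\|\rho),\qquad \mathrm{Regret}=\mathbb E\sum_{t=1}^TJ_t(\pi_t)-\min_\pi\sum_{t=1}^TJ_t(\pi).$$
For $\alpha=\infty$ the KL term is absent and this is the usual regret.

### 2.3 The Gibbs Lemma

Given a policy $\mu$ with positive entries, a number $\lambda>0$ and bounded functions $Q_1,\dots,Q_H$, define $V_{H+1}=0$ and
$$V_h(x)=-\frac1\lambda\log\sum_a\mu_h(a|x)e^{-\lambda Q_h(x,a)},\qquad \pi^Q_h(a|x)=\mu_h(a|x)\,e^{\lambda(V_h(x)-Q_h(x,a))}.\tag{1}$$
Let $\bar V_1$ be the mean of $V_1(x_1)$. The next two lemmas are standard in entropy-regularized control (see [NJG17]). Proofs are in Appendix A.

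**Lemma 1.** *Let $c_h=Q_h-P_hV_{h+1}$. Then every policy $\pi$ satisfies*
$$c(\pi)+\frac1\lambda\mathrm{KL}(\pi\|\mu)=\bar V_1+\frac1\lambda\mathrm{KL}(\pi\|\pi^Q).$$
*Every bounded cost $c$ arises in this way. If $|c_h|\le m$ for all $h$, then $|Q_h|,|V_h|\le mH$.*

Let $\mathcal K$ be the set of policies with $e^{-\alpha H}\le\pi_h(a|x)/\rho_h(a|x)\le e^{\alpha H}$ everywhere. For $\alpha=\infty$ it contains all policies.

**Lemma 2.** *If $\alpha<\infty$, then $\sum_tJ_t$ is minimized by a policy $\pi^*\in\mathcal K$ of the form $\pi_h^*(a|x)\propto\rho_h(a|x)e^{-\alpha\phi(x,a)\cdot w_h}$. Moreover, $\mathrm{KL}(\pi^*\|\rho)\le\min\{\alpha H,\alpha^2H^2/2\}$.*

For $H=1$, uniform $\rho$ and $\phi(x,a)=\mathbf e_a\otimes x$, these are the softmax predictors of [HK11].

We write $\mathrm{Proj}(\pi)$ for the statewise projection on $\mathcal K$. At each $(h,x)$ it is the distribution $p$ that minimizes $\mathrm{KL}(p\|\pi_h(\cdot|x))$ subject to the constraints defining $\mathcal K$. The Pythagorean inequality for relative entropy, applied at each state, gives
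$$\mathrm{KL}(\pi^*\|\mathrm{Proj}(\pi))\le\mathrm{KL}(\pi^*\|\pi)\qquad\text{for all }\pi^*\in\mathcal K.\tag{2}$$

## 3 The GIBBSTRON algorithm

Algorithm 1 divides the rounds into *windows*. Each window has a fixed *anchor* policy $\mu$. The learner updates its policy after every round, but stays so close to $\mu$ that rejection sampling turns half of its trajectories into exact samples from $\mathbf p_\mu$. From these samples it estimates the cumulative loss of the window by least squares. When a window closes, the current policy is projected on $\mathcal K$ and becomes the next anchor, and the data are discarded.

Set $\kappa=H+1$ if $\alpha<\infty$ and $\kappa=1$ if $\alpha=\infty$. The step sizes are
$$\lambda_t=\Big(\frac1{\lambda_0}+\frac t\alpha\Big)^{-1}.$$

---

**Algorithm 1** GIBBSTRON. Parameters: $\alpha$ and $0<\lambda_0\le1/(8\kappa H^2)$.

Initialize $\mu=\pi_1=\rho$, $s=0$ and $\mathcal D_1=\dots=\mathcal D_H=\emptyset$. For $t=1,\dots,T$:

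1. Play $\pi_t$, observe $(x_h,a_h,y_h)_{h\in[H]}$, and increase $s$ by one.
2. With probability $\frac12\prod_h\frac{\mu_h(a_h|x_h)}{\pi_{t,h}(a_h|x_h)}$, draw $h\in[H]$ uniformly and add $(x_h,a_h,y_h,x_{h+1})$ to the list $\mathcal D_h$.
3. Put $\hat V_{H+1}=0$. For $h=H,\dots,1$, with sums over $(x,a,y,x')\in\mathcal D_h$, compute
$$\Lambda_h=\sum\phi(x,a)\phi(x,a)^\top,\qquad \hat w_h=\Lambda_h^+\sum\phi(x,a)\big(s\,y+\hat V_{h+1}(x')\big).$$
 Let $\tau_h(x,a)=\phi(x,a)^\top\Lambda_h^+\phi(x,a)$ if $\phi(x,a)$ is in the range of $\Lambda_h$, and $\tau_h(x,a)=\infty$ otherwise. Define
$$\hat Q_h=\mathrm{clip}_{2\kappa s(H-h+1)}\Big(\phi\cdot\hat w_h+\frac s\alpha\log\frac{\mu_h}{\rho_h}-\kappa sH^2\tau_h\Big).$$
 Obtain $\hat V_h$ and $\hat\pi_h$ from $\hat Q_h$ by (1), with $\lambda=\lambda_t$.
4. If $8\kappa H^2(s+1)\lambda_{t+1}\le1$, set $\pi_{t+1}=\hat\pi$. Otherwise close the window: set $\mu=\pi_{t+1}=\mathrm{Proj}(\hat\pi)$ and $s=0$, and empty every $\mathcal D_h$.

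---

The window boundaries are deterministic. In step 3 we always have $8\kappa H^2s\lambda_t\le1$, so $\lambda_t|\hat Q_h|\le1/(4H)$. Hence each ratio $\hat\pi_h/\mu_h$ lies in $[e^{-1/(2H)},e^{1/(2H)}]$, and the probability in step 2 is at most $\sqrt e/2<1$.

**Statement and discussion of main theorem.** One bound covers all values of $\alpha$.

**Theorem 3.** *For every $\alpha\in(0,\infty]$ and every $\pi^*\in\mathcal K$, GIBBSTRON satisfies*
$$\mathbb E\sum_{t=1}^T\big[J_t(\pi_t)-J_t(\pi^*)\big]\le\frac{\mathrm{KL}(\pi^*\|\rho)}{\lambda_0}+1700\,\kappa^2H^7d\sum_{t=0}^{T-1}\lambda_t.$$

Tuning $\lambda_0$ gives the two regimes below. The calculation is in Appendix B.2.

**Corollary 4.** *Let $T\ge2$.*

*(a) If $\alpha<\infty$ and $\lambda_0=\min\{1,\alpha\}/(8\kappa H^2)$, then $\mathrm{Regret}=O(\alpha dH^9\log T)$.*

*(b) If $\alpha=\infty$ and $\rho$ is uniform, a suitable $\lambda_0$ gives $\mathrm{Regret}=O(H^4\sqrt{dT\log k})$.*

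*The hidden constants are absolute, and each round takes $\mathrm{poly}(d,k,H,T)$ real arithmetic operations. In case (a) with $H=1$, a round takes $O\big((1+\alpha\log T)\,k(d^2+\log k)+d^3\big)$ operations.*

**Discussion of the bound.** The regret in (a) does not depend on the number of actions, on the reference policy, or on the norm or conditioning of the features. It does not require knowing $T$. Part (b) gives the last three rows of the table in Section 1, since an MDP with $S$ states is linear with $d=Sk$.

There is no conflict with the $\sqrt T$ lower bound of [Sha13]. In that model the learner pays for randomizing around the optimum. Here the optimal policy is itself random, and the learner observes the loss of the action that was drawn.

**Analysis.**

*Proof (Theorem 3).* We may assume $\mathrm{KL}(\pi^*\|\rho)<\infty$. Fix a window consisting of rounds $t_0+1,\dots,t_0+n$, with anchor $\mu$, and condition on everything before it. Renumber its rounds $1,\dots,n$ and write $\eta_s=\lambda_{t_0+s}$. For $0\le s\le n$,
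$$\frac1{\eta_s}=\frac1{\eta_0}+\frac s\alpha,\qquad s\eta_s\le\alpha,\qquad 8\kappa H^2s\eta_s\le1.\tag{3}$$
Let $\hat\pi^s$ be the policy computed in step 3 after round $s$, and let $\hat\pi^0=\mu$. In round $s+1\le n$ the learner plays $\hat\pi^s$.

*A full-information learner.* Define the costs $c_i=\ell_i+\frac1\alpha\log(\mu/\rho)$ and $C_s=\sum_{i\le s}c_i$. Since $\mu\in\mathcal K$, we have $|c_{i,h}|\le\kappa$. Also
$$J_i(\pi)=c_i(\pi)+\frac1\alpha\mathrm{KL}(\pi\|\mu).\tag{4}$$
Apply Lemma 1 to the cost $C_s$ with $\lambda=\eta_s$. Call the resulting policy $\pi^s$ and the resulting value $F_s$, so that $\pi^0=\mu$ and $F_0=0$. By (3) and (4), for every $\pi$,
$$\sum_{i\le s}J_i(\pi)+\frac{\mathrm{KL}(\pi\|\mu)}{\eta_0}=C_s(\pi)+\frac{\mathrm{KL}(\pi\|\mu)}{\eta_s}=F_s+\frac{\mathrm{KL}(\pi\|\pi^s)}{\eta_s}.\tag{5}$$
Because the adversary is oblivious, $\pi^s$ and $F_s$ are not random.

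*One round.* Let $0\le s<n$. Solve the second equality in (5) for $\mathrm{KL}(\pi\|\mu)$ and substitute in (4). This gives
$$J_{s+1}(\pi)-J_{s+1}(\pi^s)=g(\pi)-g(\pi^s)+\frac1\alpha\mathrm{KL}(\pi\|\pi^s),\qquad g=c_{s+1}-\frac{\eta_s}\alpha C_s.\tag{6}$$
By (3), the sum of $g$ along any trajectory is at most $2\kappa H$ in absolute value.

Put $r=\|\mathbf p_{\pi^{s+1}}-\mathbf p_{\pi^s}\|_1$. Evaluate (5) at $\pi=\pi^{s+1}$, for both $s$ and $s+1$. With (6) and Pinsker's inequality, we get
$$\begin{aligned}F_{s+1}-F_s&=J_{s+1}(\pi^{s+1})+\frac{\mathrm{KL}(\pi^{s+1}\|\pi^s)}{\eta_s}\\&\ge J_{s+1}(\pi^s)-2\kappa Hr+\frac{r^2}{2\eta_s}\ \ge\ J_{s+1}(\pi^s)-2\kappa^2H^2\eta_s.\end{aligned}$$

Next take $\pi=\hat\pi^s$ in (6). The cost $g$ is not random, so the expectation of $g(\hat\pi^s)$ depends only on the *averaged* law $\mathbb E\,\mathbf p_{\hat\pi^s}$. Lemma 6 below and $s\eta_s\le\alpha$ give
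$$\begin{aligned}\mathbb EJ_{s+1}(\hat\pi^s)-J_{s+1}(\pi^s)&\le2\kappa H\,\|\mathbb E\,\mathbf p_{\hat\pi^s}-\mathbf p_{\pi^s}\|_1+\frac1\alpha\mathbb E\,\mathrm{KL}(\hat\pi^s\|\pi^s)\\&\le(736+160)\,\kappa^2H^7d\,\eta_s.\end{aligned}$$
For $s=0$ the left side is zero. Combining the last two displays and summing over the window,
$$\mathbb E\sum_{s=0}^{n-1}J_{s+1}(\hat\pi^s)\le F_n+900\,\kappa^2H^7d\sum_{s=0}^{n-1}\eta_s.\tag{7}$$

*Closing the window.* Suppose another window follows, with anchor $\mu'=\mathrm{Proj}(\hat\pi^n)$. Let $\hat Q,\hat V$ be the functions computed after round $n$, let $\hat F_n$ be the mean of $\hat V_1(x_1)$, and put
$$\varepsilon_h=\hat Q_h-C_{n,h}-P_h\hat V_{h+1}.$$
Lemma 1 applied to $\hat Q$ gives
$$C_n(\pi^*)+\varepsilon(\pi^*)+\frac{\mathrm{KL}(\pi^*\|\mu)}{\eta_n}=\hat F_n+\frac{\mathrm{KL}(\pi^*\|\hat\pi^n)}{\eta_n}.$$
Lemma 5 below shows that $\mathbb E\,\varepsilon(\pi^*)\le0$, and Lemma 6 shows that $F_n\le\mathbb E\hat F_n+48\kappa H^5d$. With (2) and (5), we conclude that
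$$F_n\le\sum_{i\le n}J_i(\pi^*)+\frac{\mathrm{KL}(\pi^*\|\mu)}{\eta_0}-\frac{\mathbb E\,\mathrm{KL}(\pi^*\|\mu')}{\eta_n}+48\kappa H^5d.\tag{8}$$
The window closed because $8\kappa H^2(n+1)\eta_{n+1}>1$. Therefore
$$\sum_{s=0}^{n-1}\eta_s\ge n\eta_{n+1}>\frac1{16\kappa H^2},\tag{9}$$
and the last term of (8) is at most $768\,\kappa^2H^7d\sum_{s<n}\eta_s$.

*Summing over windows.* In the final window, (5) directly gives $F_n\le\sum_iJ_i(\pi^*)+\mathrm{KL}(\pi^*\|\mu)/\eta_0$. Insert these bounds on $F_n$ in (7), take full expectations, and add over the windows. The relative entropy terms telescope, because $\eta_n$ in one window is $\eta_0$ in the next. The first anchor is $\rho$ and $900+768\le1700$, which proves the theorem. □

It remains to establish the two lemmas. In both, we fix a window and a round $1\le s\le n$, and $\mathbb E$ is conditional on the history before the window. Hats denote the quantities computed after round $s$, and $\hat F_s$ is the mean of $\hat V_1(x_1)$. Set
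$$B=2\kappa sH,\qquad\delta=\frac{4H^2d}s,\qquad\varepsilon_h=\hat Q_h-C_{s,h}-P_h\hat V_{h+1}.$$

The first lemma says that the estimates are optimistic on average at every state and action. Under the anchor policy, their relative bias is of order $1/s$.

**Lemma 5.** *For all $h,x,a$ we have $\mathbb E\,\varepsilon_h(x,a)\le0$. Moreover,*
$$\mathbb E_\mu\big|\mathbb E\,\varepsilon_h(x_h,a_h)\big|\le2B\delta,\qquad\mathbb E_\mu\mathbb E\,\varepsilon_h(x_h,a_h)^2\le4B^2\delta,$$
*where $(x_h,a_h)$ comes from an independent trajectory of $\mu$.*

*Proof.* The features in $\mathcal D_h$ are i.i.d. even though the losses are adversarial. We use this to assign the features to the rounds by a random permutation, under which least squares is unbiased. We then check that the bonus compensates for the clipping.

*The data.* Call the output of step 2, either nothing or an index $h$ with its tuple, the *record* of the round. Whatever happened earlier in the window, the trajectory is accepted with probability exactly $1/2$, and given acceptance it has law $\mathbf p_\mu$. So the records are independent.

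Fix $h$. Let $Z_i$ be the state-action pair that round $i$ adds to $\mathcal D_h$, and let $y_i,x_i'$ be the accompanying observation and next state. If round $i$ adds nothing to $\mathcal D_h$, put $Z_i=\bot$, with $\phi(\bot)=0$. Then $Z_1,\dots,Z_s$ are i.i.d. With probability $1/(2H)$ each is distributed as $(x_h,a_h)$ under $\mu$, and otherwise it is $\bot$.

Draw an independent uniform permutation $\sigma$ of $[s]$, and define $Z'$ by $Z'_{\sigma(i)}=Z_i$. Then $\sigma$ is independent of $Z'$, and $\Lambda_h$ is a function of $Z'$.

*Least squares is unbiased.* Fix $z=(x,a)$ and condition on $Z'$. Write $\tau=\tau_h(z)$, and suppose for now that $\tau<\infty$. The weights $\omega_j=\phi(z)^\top\Lambda_h^+\phi(Z'_j)$ vanish when $Z_j'=\bot$, and they satisfy
$$\sum_j\omega_j\phi(Z_j')=\phi(z),\qquad\sum_j\omega_j^2=\tau.\tag{10}$$
Since $P_h\hat V_{h+1}$ is linear in $\phi$, the regression error
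$$\xi=\phi(z)\cdot\hat w_h-\sum_{i\le s}\ell_{i,h}(z)-P_h\hat V_{h+1}(z)$$
equals $\xi_1+\xi_2$, where
$$\xi_1=s\sum_i\omega_{\sigma(i)}y_i-\sum_i\ell_{i,h}(z),\qquad\xi_2=\sum_i\omega_{\sigma(i)}\big(\hat V_{h+1}(x_i')-P_h\hat V_{h+1}(Z_i)\big).$$

Consider $\xi_1$, and put $A_{ij}=\omega_j\ell_{i,h}(Z_j')$. Given $\sigma$, the sum $\sum_i\omega_{\sigma(i)}y_i$ has mean $\sum_iA_{i\sigma(i)}$ and variance at most $\tau/4$. By (10), the average of this mean over $\sigma$ is
$$\frac1s\sum_{i,j}A_{ij}=\frac1s\sum_i\ell_{i,h}(z).$$
For $s\ge2$, Hoeffding's formula [Hoe51] states that $\sum_iA_{i\sigma(i)}$ has variance $\|\tilde A\|_F^2/(s-1)$. Here $\tilde A$ is the orthogonal projection of $A$ on the matrices with zero row and column sums. Subtracting $\omega_j/2$ from column $j$ leaves $\tilde A$ unchanged, so this variance is at most $s\tau/(4(s-1))\le\tau/2$. For $s=1$ it is zero. Hence $\xi_1$ has mean zero and second moment at most $s^2\tau$.

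For $\xi_2$, condition also on $\sigma$ and on all records outside $\mathcal D_h$. This fixes $\hat V_{h+1}$, which is computed from $\mathcal D_{h+1},\dots,\mathcal D_H$. The states $x_i'$ remain independent, with laws $P_h(\cdot|Z_i)$. Since $|\hat V_{h+1}|\le2\kappa s(H-1)$, the variable $\xi_2$ has mean zero and second moment at most $(2\kappa s(H-1))^2\tau$. Minkowski's inequality now gives
$$\mathbb E[\xi\mid Z']=0,\qquad\mathbb E[\xi^2\mid Z']\le B^2\tau.\tag{11}$$

*Clipping.* Put $m=\kappa s$ and $b=mH^2\tau$, so that $B^2\tau=4mb$. Let $Y=C_{s,h}(z)+P_h\hat V_{h+1}(z)$ and $B_h=2m(H-h+1)$. Then $\hat Q_h(z)=\mathrm{clip}_{B_h}(Y+\xi-b)$, and $|Y|\le B_h-m$ always. So $\varepsilon=\varepsilon_h(z)=\hat Q_h(z)-Y$ satisfies
$$\min\{\xi-b,\,m\}\le\varepsilon\le\max\{\xi-b,\,-m\},\qquad|\varepsilon|\le|\xi-b|.$$
The inequality $\max\{u-v,0\}\le u^2/(4v)$, valid for $v>0$, turns the first pair of bounds into
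$$\xi-b-\frac{\xi^2}{4m}\le\varepsilon\le\frac{(\xi+2m)^2}{4(b+m)}-m.$$
Taking expectations with (11), and using $2b=BH\tau$, we obtain
$$-BH\tau\le\mathbb E[\varepsilon\mid Z']\le0,\qquad\mathbb E[\varepsilon^2\mid Z']\le B^2\tau+\tfrac14B^2H^2\tau^2.$$
If $\tau=\infty$, then $\varepsilon=-B_h-Y<0$. In every case $|\varepsilon|\le2B$. Thus, for all values of $\tau$,
$$-2B\min\{1,H\tau\}\le\mathbb E[\varepsilon\mid Z']\le0,\qquad\mathbb E[\varepsilon^2\mid Z']\le4B^2\min\{1,H\tau\}.\tag{12}$$
This proves the first claim.

*Averaging under the anchor.* We use the familiar leave-one-out bound on leverage scores (see [FW02]). The identity
$$\frac\tau{1+\tau}=\phi(z)^\top\big(\Lambda_h+\phi(z)\phi(z)^\top\big)^+\phi(z)$$
holds, with both sides equal to $1$ when $\tau=\infty$. Let $Z_0$ be an independent copy of $Z_1$. The leverage scores of $\phi(Z_0),\dots,\phi(Z_s)$ are exchangeable and sum to at most $d$, so each has mean at most $d/(s+1)$. It follows that
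$$\mathbb E_\mu\mathbb E\,\frac{\tau_h}{1+\tau_h}\le\frac{2Hd}s.$$
Since $\min\{1,H\tau\}\le2H\tau/(1+\tau)$, we get $\mathbb E_\mu\mathbb E\min\{1,H\tau_h\}\le\delta$. The remaining claims follow from (12). □

The second lemma propagates these errors through the $H$ steps. Its proof is in Appendix B.1. The first bound is the one that matters most: the typical distance between $\mathbf p_{\hat\pi^s}$ and $\mathbf p_{\pi^s}$ grows like $\eta_s\sqrt s$, but after averaging, the factor $\sqrt s$ disappears.

**Lemma 6.** *We have*
$$\|\mathbb E\,\mathbf p_{\hat\pi^s}-\mathbf p_{\pi^s}\|_1\le368\,\kappa H^6d\,\eta_s,\qquad\mathbb E\,\mathrm{KL}(\hat\pi^s\|\pi^s)\le160\,\kappa^2H^7d\,s\eta_s^2,$$
*and $|\mathbb E\hat F_s-F_s|\le48\,\kappa H^5d$.*

## 4 Lower bounds

In this section $H=1$, $k=2$ and $\rho$ is uniform. We identify a distribution on the two actions with the probability $p$ of action 1, and write $\mathrm{kl}$ for the binary relative entropy. At a fixed context, Lemma 1 shows that the regularized loss of $p$ exceeds that of the optimal $p^*$ by $\mathrm{kl}(p\|p^*)/\alpha$.

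**The rate is optimal.** The following is a contextual counterpart of the lower bound in [JZZ+26]. Together with Corollary 4, it shows that the minimax regret for linear contextual bandits is $\Theta(\alpha d\log T)$ when $\alpha\ge1$, $d\ge2$ and $T\ge(30\alpha^2d)^2$.

**Theorem 7.** *Let $\alpha\ge1$ and $m=d-1\ge1$. There are features and a context distribution such that every algorithm has, on some loss sequence,*
$$\mathrm{Regret}\ge\frac{3\alpha m}{200}\log\Big(1+\frac T{30\alpha^2m}\Big).$$

*Proof.* Let the context be uniform on $[m]$, with $\phi(x,1)=\mathbf e_x$ and $\phi(x,2)=\mathbf e_d$. Draw $v_1,\dots,v_m$ independently from the squared-cosine density on $[\frac12-\frac1{4\alpha},\frac12+\frac1{4\alpha}]$. Its Fisher information is $16\pi^2\alpha^2\le160\alpha^2$. In each round let $\theta_t(d)=1/2$, and draw $\theta_t(x)\sim\mathrm{Bernoulli}(v_x)$ independently.

Take as comparator $p^*(v_x)=1/(1+e^{\alpha(v_x-1/2)})$. Its derivative is at most $-\alpha/5$ on the support. By Pinsker's inequality, playing $p$ at context $x$ has expected excess loss at least $2(p-p^*(v_x))^2/\alpha$.

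Condition on the past contexts, the learner's random bits, and all loss coordinates other than $x$. Then $\pi_t(1|x)$ is a function of $N$ Bernoulli$(v_x)$ samples, where $N$ counts the earlier visits to $x$. Each sample has Fisher information at most $16/3$. The van Trees inequality [GL95] bounds the Bayes squared error for $p^*$ below by the squared mean derivative of $p^*$, divided by the total information of sample and prior. Hence
$$\mathbb E\big(\pi_t(1|x)-p^*(v_x)\big)^2\ge\frac{\alpha^2/25}{16N/3+160\alpha^2}.$$
Since $\mathbb EN=(t-1)/m$, Jensen's inequality shows that round $t$ contributes at least $\frac{3\alpha m}{200}\cdot\frac1{t-1+30\alpha^2m}$. Summing over $t$ proves the bound on average over loss sequences, and hence for one of them. □

**Adversarial contexts force an exponential constant.** Now let the adversary also fix the contexts $x_t$, as in [HK11], and evaluate $J_t$ at $x_t$. We ask the learner to compete only with the policies $\pi_w(a|x)\propto e^{-\alpha\phi(x,a)\cdot w}$ with $\|w\|\le3$.

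**Theorem 8.** *Let $\alpha\ge8$ and $d\ge3$, and let $T=M^2\le\min\{e^{\alpha/4},e^{(d-2)/18}\}$ for an integer $M\ge1$. With adversarial contexts, every algorithm has regret at least $\sqrt T/16-1$ against some $\pi_w$, on an instance with $\|\phi\|\le\sqrt2$.*

In particular, a bound $C(\alpha,d)\log T$ in this setting requires $C(\alpha,d)\ge e^{\Omega(\min\{\alpha,d\})}$.

*Proof.* Choose unit vectors $u_1,\dots,u_M\in\mathbb R^{d-2}$ with pairwise inner products at most $1/3$. Normalized random sign vectors have this property with positive probability, since each pair fails with probability at most $e^{-(d-2)/18}$.

Split time into $M$ blocks of length $M$, and show context $u_i$ throughout block $i$. Let $\phi(x,1)=(1,0,x)$ and $\phi(x,2)=(0,1,0)$. Feedback is noiseless. In instance $0$, every round has $\theta_t=(1,\frac12,0)$; call such rounds *ordinary*. Instance $i\ge1$ differs only in block $i$, where $\theta_t=(0,\frac12,0)$.

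In an ordinary round the optimum is $p^*=1/(1+e^{\alpha/2})$, which is played by $w=(1,\frac12,0)$. The variational formula for relative entropy gives
$$\mathrm{kl}(p\|p^*)\ge\frac{\alpha p}4-\log\big(1+p^*e^{\alpha/4}\big)\ge\frac{\alpha p}4-e^{-\alpha/4}.$$
So if action 1 is played $N$ times in expectation in instance $0$, the regret there is at least $N/4-1$. This suffices when $N\ge M/4$.

Otherwise, there is a block $i$ in which, with probability at least $3/4$, action 1 is never played. The same holds in instance $i$, because the two runs agree until the first such play. In instance $i$ the learner's expected loss on block $i$ is therefore at least $3M/8$.

Now take $w=(\frac32,\frac12,-\frac32u_i)$. This policy is optimal on block $i$, so it loses at most $M\log(2)/\alpha\le M/8$ there. In ordinary rounds it plays some $p\le p^*$, and so loses at most $\mathrm{kl}(0\|p^*)/\alpha\le e^{-\alpha/2}$ more than the learner. The regret is at least $M/4-1$. □

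## 5 Future Work

Our analysis uses obliviousness twice, in the permutation argument and in averaging the trajectory law. Can the same rates be attained against an adaptive adversary, or with high probability? We have not optimized the power of $H$, and its correct value is open. It would also be interesting to know whether random contexts remove the exponential constant for the log-loss of [HK11], which our theorems do not cover.

## A Properties of the soft minimum

*Proof of Lemma 1.* By (1),
$$\mathrm{KL}(\pi\|\mu)=\mathrm{KL}(\pi\|\pi^Q)+\lambda\,\mathbb E_\pi\sum_h\big(V_h(x_h)-Q_h(x_h,a_h)\big).$$
Substituting $Q_h=c_h+P_hV_{h+1}$, the expectation telescopes to $\bar V_1-c(\pi)$. Conversely, given $c$, the same relation defines $Q$ by backward recursion. The bounds follow because $V_h(x)$ lies between the smallest and largest values of $Q_h(x,\cdot)$. □

*Proof of Lemma 2.* Apply Lemma 1 with $\mu=\rho$, $\lambda=\alpha$ and $c=\frac1T\sum_t\ell_t$. The minimizer is $\pi^*=\pi^Q$. Each $Q_h$ is linear in $\phi$, and $Q_h,V_h\in[0,H]$. So $\pi^*$ has the stated form and lies in $\mathcal K$. Comparing $\pi^*$ with $\rho$,
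$$\frac1\alpha\mathrm{KL}(\pi^*\|\rho)\le c(\rho)-c(\pi^*)\le\frac H2\|\mathbf p_\rho-\mathbf p_{\pi^*}\|_1\le H\min\Big\{1,\sqrt{\mathrm{KL}(\pi^*\|\rho)/2}\Big\}.$$
This gives both bounds on the relative entropy. □

**Lemma 9.** *Let $\nu$ be a positive distribution on $[k]$. Put $f(q)=-\frac1\lambda\log\sum_a\nu_ae^{-\lambda q_a}$ and $p^q_a=\nu_ae^{\lambda(f(q)-q_a)}$. Let $q,q'\in[-B,B]^k$, $\Delta=q'-q$ and $\gamma\ge e^{2\lambda B}$. Then $\nu/\gamma\le p^q\le\gamma\nu$, and*
$$|f(q')-f(q)|\le\gamma\sum_a\nu_a|\Delta_a|,\qquad|f(q')-f(q)-p^q\cdot\Delta|\le\frac{\lambda\gamma}2\sum_a\nu_a\Delta_a^2,$$
$$\mathrm{KL}(p^{q'}\|p^q)\le\frac{\lambda^2\gamma}2\sum_a\nu_a\Delta_a^2.$$

*Proof.* The first claim holds because $|f(q)-q_a|\le2B$. The gradient of $f$ is $p^q$, and its Hessian is $-\lambda(\mathrm{diag}(p^q)-p^q(p^q)^\top)$. Throughout the cube, the Hessian lies between $-\lambda\gamma\,\mathrm{diag}(\nu)$ and $0$. Taylor's theorem at $q$ gives the two bounds on $f$. For the last bound, write $\mathrm{KL}(p^{q'}\|p^q)=\lambda\big(f(q')-f(q)-p^{q'}\cdot\Delta\big)$ and expand at $q'$. □

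## B Remaining proofs

### B.1 Proof of Lemma 6

Put $\lambda=\eta_s$ and $\gamma=e^{1/(2H)}$. By (3), $\lambda B\le1/(4H)$. Let $Q_h,V_h$ be the nonrandom functions that Lemma 1 associates with $C_s$. Both $Q_h$ and $\hat Q_h$ are bounded by $B$, so Lemma 9 applies at every state, with $\nu=\mu_h(\cdot|x)$.

Let $\Delta_h=\hat Q_h-Q_h$ and $D_h=\hat V_h-V_h$. Then
$$\Delta_h=\varepsilon_h+P_hD_{h+1},\qquad D_{H+1}=0.$$
For a data-dependent function $f$ of a trajectory, define the seminorms
$$N_1(f)=\mathbb E_\mu|\mathbb Ef|,\qquad N_2(f)=(\mathbb E_\mu\mathbb Ef^2)^{1/2}.$$
Functions with index $h$ are evaluated at step $h$ of the trajectory. By Jensen's inequality, $N_i(P_hD_{h+1})\le N_i(D_{h+1})$ for $i=1,2$.

*Second moments.* Lemmas 5 and 9 give
$$N_2(\Delta_h)\le2B\sqrt\delta+N_2(D_{h+1}),\qquad N_2(D_h)\le\gamma N_2(\Delta_h).$$
Since $\gamma^H=\sqrt e$, unrolling the recursion yields
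$$N_2(\Delta_h)^2,\ N_2(D_h)^2\le4eH^2B^2\delta\le11H^2B^2\delta.\tag{13}$$

*Bias.* Lemma 5 gives $N_1(\Delta_h)\le2B\delta+N_1(D_{h+1})$. In the expansion of $D_h(x)$ from Lemma 9, the linear term $\sum_a\pi^s_h(a|x)\Delta_h(x,a)$ has nonrandom coefficients, each at most $\gamma\mu_h(a|x)$. Hence
$$N_1(D_h)\le\gamma\Big(N_1(\Delta_h)+\frac\lambda2N_2(\Delta_h)^2\Big)\le\gamma\Big(N_1(\Delta_h)+\frac{11}8HB\delta\Big).$$
Unrolling again,
$$N_1(\Delta_h),\ N_1(D_h)\le\tfrac{27}8\sqrt e\,H^2B\delta\le6H^2B\delta.\tag{14}$$
Since $B\delta=8\kappa H^3d$, we get $|\mathbb E\hat F_s-F_s|\le N_1(D_1)\le48\kappa H^5d$.

*The averaged law.* The log-likelihood ratio of $\mathbf p_{\hat\pi^s}$ to $\mathbf p_{\pi^s}$ is
$$L=\lambda\sum_h\big(D_h(x_h)-\Delta_h(x_h,a_h)\big).$$
Both laws have densities in $[e^{-1/2},e^{1/2}]$ with respect to $\mathbf p_\mu$. So $|L|\le1$, and therefore $|e^L-1-L|\le L^2$. By (13) and (14),
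$$N_1(L)\le12\lambda H^3B\delta,\qquad N_2(L)^2\le44\lambda^2H^4B^2\delta\le11\lambda H^3B\delta.$$
It follows that
$$\|\mathbb E\,\mathbf p_{\hat\pi^s}-\mathbf p_{\pi^s}\|_1=\mathbb E_{\pi^s}|\mathbb Ee^L-1|\le2\big(N_1(L)+N_2(L)^2\big)\le46\lambda H^3B\delta=368\,\kappa H^6d\,\lambda.$$

*Relative entropy.* For every realization of the data, the law of $x_h$ under $\hat\pi^s$ has density at most $\gamma^{h-1}$ with respect to its law under $\mu$. The last bound of Lemma 9 and (13) give
$$\mathbb E\,\mathrm{KL}(\hat\pi^s\|\pi^s)\le\frac{\lambda^2\gamma^H}2\sum_hN_2(\Delta_h)^2\le10\lambda^2H^3B^2\delta=160\,\kappa^2H^7d\,s\lambda^2.\qquad\square$$

### B.2 Proof of Corollary 4

(a) Take $\pi^*$ from Lemma 2. The bounds there give $\mathrm{KL}(\pi^*\|\rho)/\lambda_0\le8\kappa H^4\alpha$. Since $\lambda_0\le\alpha$ and $\lambda_t\le\alpha/t$, we have $\sum_{t<T}\lambda_t\le\alpha(2+\log T)$. Now apply Theorem 3 with $\kappa\le2H$.

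(b) Every policy has $\mathrm{KL}(\pi\|\rho)\le H\log k$, and $\lambda_t=\lambda_0$ for all $t$. If $T\ge64\log k$, then $\lambda_0=\sqrt{\log k/(H^6dT)}$ is admissible, and Theorem 3 gives regret at most $1701H^4\sqrt{dT\log k}$. Otherwise any admissible $\lambda_0$ will do, since the regret is at most $HT\le8H\sqrt{T\log k}$.

For the running time, count $\exp$ and $\log$ as arithmetic operations. Let $W\le T$ be the number of windows. For each closed window, store its final values of $s$, $\lambda_t$, $\hat w_h$ and $\Lambda_h^+$, and the projector on the range of $\Lambda_h$.

The anchor at a given state is evaluated by replaying the stored updates at that state alone. The projection rescales a distribution by a scalar and truncates its entries to the allowed intervals, and this scalar is found by sorting. Each update therefore costs $O(k(d^2+\log k))$ operations. If the anchor is cached at the states stored in the current window, a round costs
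$$O\big((HW+s)\,k(d^2+\log k)+Hd^3\big).$$
For $H=1$ there are no next-state values to recompute, the sums in step 3 are updated incrementally, and the term $s$ disappears. In case (a) with $H=1$, inequality (9) gives $W=O(1+\alpha\log T)$. □
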